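# The Loss of Polynomial-Time Concavity Conditions for the Sum-Rate Maximization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a communication system in which $K$ users distribute their powers over common tones and disturb one another through crosstalk. If the sum-rate function is concave over the feasible region, then splitting algorithms find a globally optimal allocation. Yamamoto gave a sufficient condition for this concavity and asked for weaker ones.

We measure such a condition by its *crosstalk loss*. The loss is at most $F$ if the condition accepts every channel that stays concave when all crosstalk coefficients are multiplied by any common factor up to $F$. Yamamoto's condition has infinite loss, already for two users.

We show that, unless P = NP, the best exponent of $K$ in the crosstalk loss of a polynomial-time condition is exactly one. We give a closed-form condition with loss $O(K)$, uniformly in the noise powers and spectral masks. We then prove that a polynomial-time condition with loss $O(K^{1-\varepsilon})$ for some $\varepsilon>0$ would imply P = NP, even for a single tone. The same lower bound holds when the spectral masks are scaled instead of the crosstalk.

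## 1 Introduction

In dynamic spectrum management, the users of a digital subscriber line or a wireless network adapt their power spectra to the channel. A standard objective is the sum of their data rates, with crosstalk treated as noise. Maximizing it is NP-hard in general [6, 9]; see [8] for related formulations. It is therefore useful to recognize the channels for which the problem is convex.

The earlier work closest to ours is of three types.

(i) *Sufficient conditions for concavity.* Yamamoto [13] used diagonal dominance of the Hessian matrix to obtain an explicit condition for $K$ users, and proved that three splitting algorithms converge globally whenever the sum-rate function is concave. For two users, Shang, Chen, Kramer and Poor [10] obtained concavity in the noisy-interference region, where the sum-rate equals the sum capacity.

(ii) *Convex reformulations.* For some channels the problem becomes convex in other variables, such as the users' rates [7, 12]. This is a different property from concavity in the powers.

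(iii) *Hardness of recognizing convexity.* Deciding convexity is NP-hard for quartic polynomials [2], for cubic polynomials over a box [1], and for signomials [14]. The result of [1] builds on Nemirovski's hardness theorem for matrix inequalities over a cube [11]. These results concern other classes of functions. Moreover, hardness of the exact question does not exclude a nearly exact sufficient condition. For symmetric interval matrices, for example, Ben-Tal and Nemirovski [3] gave a tractable condition for positive semidefiniteness that loses only the factor $\pi/2$.

The first problem left open in [13] is to weaken its concavity condition. How far can this be done if the condition is to remain checkable? In particular, can the loss be bounded by a constant, as in [3]? We obtain the following answers, with the loss defined precisely in Section 2.

- There is a closed-form condition with crosstalk loss $O(K)$, for all noise powers and spectral masks (Theorems 1 and 2).
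- Unless P = NP, no polynomial-time condition has crosstalk loss or mask loss $O(K^{1-\varepsilon})$. Unless NP = coNP, the same is true of conditions that are verified with a polynomial-size certificate (Theorem 3 and Corollary 1).
- The channels in this lower bound have signal-to-noise ratios (SNRs) between $1/(8K^5)$ and $\sqrt K$. If all SNRs must be at most one, we still exclude crosstalk loss $O(K^{1/2-\varepsilon})$ under the same complexity assumptions.

We are not aware of a published hardness result for recognizing concavity of the sum-rate function, or of a published concavity condition whose loss is bounded in terms of $K$ alone.

Section 2 describes the model. Section 3 gives the new condition and bounds its loss, with one calculation deferred to Appendix A. Section 4 proves the lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The maximum absolute row sum of a matrix is denoted by $\|\cdot\|_\infty$.

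## 2 Channel model and the loss of a concavity condition

In this section, we normalize the problem and define the quantity to be studied.

There are $K\ge2$ users and $N$ tones. On tone $n$, user $k$ has power $S_k^n$, noise power $\sigma_k^n>0$ and spectral mask $S^n_{\max,k}>0$. The crosstalk coefficient from user $l$ to user $k$ is $\alpha_{lk}^n\ge0$. The problem is

$$
\begin{aligned}
\text{maximize}\quad&\sum_{n=1}^N\sum_{k=1}^K\log\Big(1+\frac{S_k^n}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS_l^n}\Big)\\
\text{subject to}\quad&\sum_{n=1}^N S_k^n\le P_k,\qquad 0\le S_k^n\le S^n_{\max,k}.
\end{aligned}
$$

We may assume $S^n_{\max,k}\le P_k$. Then the objective is concave over the feasible region if and only if the contribution of each tone is concave over the box given by its masks [13, Proposition 2]. Indeed, any point of that box is feasible when the other tones are unused. We therefore consider one tone and drop the index $n$.

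Put

$$
p_k:=S_k/\sigma_k,\qquad m_k:=S_{\max,k}/\sigma_k,\qquad g_{kl}:=\alpha_{lk}\sigma_l/\sigma_k\ \ (k\ne l),\qquad g_{kk}:=0 .
$$

Thus $m_k$ is the largest SNR of user $k$, and column $l$ of $G:=[g_{kl}]$ describes the crosstalk caused by user $l$. With

$$
X_k:=1+(Gp)_k,\qquad T_k:=X_k+p_k,
$$

the rate of the tone is $R(p)=\sum_k(\log T_k-\log X_k)$. We call $(G,m)$ a *channel*, and say that it is *concave* if $R$ is concave over $\Omega:=\prod_k[0,m_k]$.

Multiplying all crosstalk coefficients by $t$ gives the channel $(tG,m)$. Multiplying all masks by $s$, or dividing all noise powers by $s$, gives $(G,sm)$.

Differentiating twice, we obtain

$$
q(p;x):=-x^\top\nabla^2R(p)\,x=\sum_k\Big[\frac{(x_k+y_k)^2}{T_k^2}-\frac{y_k^2}{X_k^2}\Big],\qquad y:=Gx. \tag{2.1}
$$

Since $\Omega$ has nonempty interior, the channel is concave if and only if $q(p;x)\ge0$ for all $p\in\Omega$ and $x\in\mathbb R^K$.

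**Proposition 1.**

(a) *If $(G,m)$ is concave, then all $g_{kl}\le1$, and the channel formed by any subset of the users is concave.*

(b) *Suppose that $I+G$ is nonsingular, and let $H:=G(I+G)^{-1}$. Then $q(p;\cdot)\ge0$ if and only if the matrix $M$ with entries $M_{kl}:=H_{kl}T_l/X_k$ satisfies $\|M\|\le1$.*

*Proof.* (a) If $x_k=1$, $x_l=-1$ and the other entries of $x$ vanish, then $q(0;x)=2-2(g_{kl}+g_{lk})$. Removing users amounts to restricting $R$ to a face of $\Omega$.

(b) The invertible substitution $v_k:=(x_k+y_k)/T_k$ turns (2.1) into $\|v\|^2-\|Mv\|^2$. □

The matrix $H$ is the quasi-inverse of $G$, a notion used for power control in [12].

**Definition 1.** *A* concavity condition *is a set $\mathcal C$ of concave channels. Let $F(K)\ge1$.*

(a) *$\mathcal C$ has* crosstalk loss *at most $F$ if it contains every $K$-user channel $(G,m)$ such that $(tG,m)$ is concave for all $t\in[0,F(K)]$.*

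(b) *$\mathcal C$ has* mask loss *at most $F$ if it contains every $K$-user channel $(G,m)$ such that $(G,F(K)m)$ is concave.*

*We call $\mathcal C$* polynomial-time *if membership of channels with rational data can be decided in polynomial time.*

**Remark 1.** Both losses of condition (3.2) in [13] are infinite for $K=2$. Take unit noise powers, $g_{21}=\alpha$ and $g_{12}=0$. The only nonzero entry of $M$ is $\alpha(1+p_1)/(1+\alpha p_1)$, so the channel is concave for all masks whenever $\alpha\le1$. The condition of [13], however, requires $\alpha\le(1+m_1)^{-2}$.

## 3 A concavity condition with linear loss

Remark 1 shows that a user may cause very strong interference at one receiver without destroying concavity. For this reason, we treat the largest entry of each column of $G$ separately from the others.

For each user $l$, choose $d(l)\neq l$ so that $g_{d(l),l}$ is a largest entry of column $l$, and define

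$$
\gamma_l:=g_{d(l),l},\qquad \gamma_l':=\max_{k\ne d(l)}g_{kl},\qquad \pi_l:=\max_k\gamma_kg_{kl}.
$$

These are the largest crosstalk coefficient out of $l$, the second largest, and the largest product along two consecutive links starting at $l$. They do not depend on how ties are broken.

**Theorem 1.** *The channel $(G,m)$ is concave if, for every user $l$,*

$$
\gamma_l\le\frac1{16K}\qquad\text{and}\qquad(\gamma_l'+K\pi_l)\,m_l\sqrt{1+\gamma_lm_l}\le\frac1{16K}. \tag{3.1}
$$

*Proof.* Since $\|G\|_\infty\le1/16$, the matrix $I+G$ is nonsingular and $\|(I+G)^{-1}\|_\infty\le16/15$. Fix $p\in\Omega$. By Proposition 1(b), it suffices to show $\|M\|\le1$.

Let $G_1$ be obtained from $G$ by keeping only the entries in positions $(d(l),l)$, and put

$$
E:=H-G_1=(G-G_1)-(I+G)^{-1}G^2 .
$$

Every entry in column $l$ of $G^2$ is at most $K\pi_l$, and $K\pi_l\le\gamma_l/16$. Hence

$$
|E_{kl}|\le\epsilon_l:=\tfrac{16}{15}(\gamma_l'+K\pi_l)\le\tfrac{17}{15}\gamma_l. \tag{3.2}
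$$

From $\gamma_lg_{lj}\le\pi_j$ and (3.1), we also have

$$
\gamma_lX_l\le\gamma_l+\sum_j\pi_jm_j\le\frac1{8K}. \tag{3.3}
$$

Put $b_l:=\gamma_lT_l$. We claim that

$$
\epsilon_lT_l\sqrt{1+b_l}\le\frac1{2K}. \tag{3.4}
$$

If $p_l\ge X_l$, then $T_l\le2m_l$, and (3.1) bounds the left-hand side by $2\sqrt2/(15K)$. If $p_l<X_l$, then $b_l\le1/(4K)$ by (3.3), and (3.2) bounds the left-hand side by $\frac{17}{15}\cdot\frac1{4K}\sqrt{5/4}$. Both bounds are less than $1/(2K)$.

Now let $v\in\mathbb R^K$, and put $z_k:=\sum_lE_{kl}T_lv_l$ and $\mathcal D_k:=\{l\mid d(l)=k\}$. Then

$$
X_k(Mv)_k=\sum_{l\in\mathcal D_k}b_lv_l+z_k .
$$

The Cauchy–Schwarz inequality gives

$$
X_k^2(Mv)_k^2\le\Big(\sum_{l\in\mathcal D_k}\frac{b_lv_l^2}{1+b_l}+4z_k^2\Big)\Big(\sum_{l\in\mathcal D_k}b_l(1+b_l)+\frac14\Big).
$$

By (3.3), we have $\sum_{l\in\mathcal D_k}b_l\le X_k-1+\frac18$. The second factor is therefore at most $(\sum_{l\in\mathcal D_k}b_l+\frac12)^2\le X_k^2$. Another application of the Cauchy–Schwarz inequality, together with (3.4), gives

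$$
4z_k^2\le\frac1K\sum_l\frac{v_l^2}{1+b_l}.
$$

Since the sets $\mathcal D_k$ partition the users, summing over $k$ yields

$$
\|Mv\|^2\le\sum_l\frac{b_lv_l^2}{1+b_l}+\sum_l\frac{v_l^2}{1+b_l}=\|v\|^2 .\qquad\square
$$

After squaring, condition (3.1) can be checked with $O(K^2)$ arithmetic operations and comparisons. To bound its loss, we need a necessary condition of the same shape. The following one comes from subsets of two and three users, and is proved in Appendix A.

**Proposition 2.** *Suppose that all entries of $G$ are at most $1/10$, and that $(G,m)$ and $(G/4,m)$ are concave. Then, for every $l$ and every $k\ne d(l)$,*

$$
\max\{g_{kl},\,g_{k,d(l)}\gamma_l\}\;m_l\sqrt{1+\gamma_lm_l}\le2000 . \tag{3.5}
$$

**Theorem 2.** *Condition (3.1) has crosstalk loss at most $10^6K$.*

*Proof.* Let $\tau:=10^5K$, and suppose that $(tG,m)$ is concave for all $t\in[0,10\tau]$. Proposition 1(a) gives $\gamma_l\le1/(10\tau)$ for all $l$, which implies the first inequality in (3.1).

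Put $\Lambda_l:=m_l\sqrt{1+\gamma_lm_l}$. Applying Proposition 2 to $\tau G$ and maximizing over $k\neq d(l)$, we obtain

$$
\gamma_l'\Lambda_l\le2000/\tau,\qquad \gamma_{d(l)}\gamma_l\Lambda_l\le2000/\tau^2 .
$$

Since $\pi_l\le\max\{\gamma_{d(l)}\gamma_l,\ \gamma_l'/(10\tau)\}$, it follows that $\pi_l\Lambda_l\le2000/\tau^2$. Thus

$$
(\gamma_l'+K\pi_l)\Lambda_l\le\frac{4000}{\tau}<\frac1{16K}.\qquad\square
$$

We have not optimized the constant $10^6$. Condition (3.1) does not accept every channel accepted in [13], but the two conditions can of course be used together.

## 4 Lower bounds on the loss

In this section, we show that the exponent of $K$ in Theorem 2 cannot be lowered by a polynomial-time condition unless P = NP. Subsection 4.1 gives a simple unconditional bound for monotone conditions. The general case is treated in Subsections 4.2–4.4.

### 4.1 Monotone conditions

We call a condition *monotone* if it remains satisfied when entries of $G$ are decreased. Both (3.1) and the condition of [13] are monotone.

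**Proposition 3.** *If a monotone concavity condition has crosstalk loss at most $F$, then $F(K)\ge\lfloor K/2\rfloor$.*

*Proof.* Let all off-diagonal entries of $G$ equal $g$, where $0<g<1/(2F(K))$. For the matrix $tG$, we have

$$
q(0;x)=(1-2tg)\|x\|^2+2tg\Big(\sum_kx_k\Big)^2,
$$

which is positive definite for all $t\in[0,F(K)]$. By continuity and compactness, there is $m>0$ such that $(tG,m)$ is concave for all these $t$. Hence the condition accepts $(G,m)$.

Choose two disjoint sets of $n:=\lfloor K/2\rfloor$ users, and delete all crosstalk except that between the two sets. By monotonicity, the resulting channel is accepted, so it is concave. Taking $x=1$ on one set, $x=-1$ on the other and $x=0$ elsewhere gives $2n-4gn^2\ge0$. Letting $g\to1/(2F(K))$ proves the claim. □

This argument says nothing about conditions that examine, for example, eigenvalues of the Hessian matrix. For those, we construct channels whose concavity depends on the independence number of a graph.

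As in the reduction of Ahmadi and Hall [1], one group of variables will set the coefficients of a quadratic form in a second group. We also use the classical idea of amplifying a gap by passing to tuples of vertices [4]. Here the tuples enlarge the gap while the dimension of the quadratic form stays fixed. This leaves room to represent each coordinate by many users, which keeps the form significant when the crosstalk is scaled down.

### 4.2 Quadratic forms associated with a graph

Let $\Gamma$ be a graph with vertices $1,\dots,\nu$, where $\nu\ge2$, and let $\iota$ be its independence number. Let $r$ be a positive even integer. We use the constants

$$
D:=4\nu+1,\qquad L:=\nu^r,\qquad \eta:=\frac1{400D^2},\qquad \delta:=\frac{\eta}{25D}.
$$

The coordinates of a vector $\xi\in\mathbb R^D$ are named $o$ and $a_j,b_j,a_j',b_j'$ for $j=1,\dots,\nu$. We use these names also as indices. To each index $i$ we attach a quadratic form $f_i(\xi)$:

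$$
\begin{aligned}
f_o&:=\nu o^2,\\
f_{a_j}&:=a_j(2a_j+b_j+2o),& f_{a_j'}&:=a_j'(a_j'+2a_j),\\
f_{b_j}&:=b_j(a_j+2b_j+2o),& f_{b_j'}&:=b_j'(b_j'+2b_j).
\end{aligned}
$$

Thus $f_i(\xi)=\xi_i(A\xi)_i$ for a matrix $A$ with entries in $[0,\nu]$, and

$$
\phi(\xi):=\sum_if_i(\xi)=\sum_{j=1}^\nu\big[(a_j+b_j+o)^2+(a_j+a_j')^2+(b_j+b_j')^2\big]. \tag{4.1}
$$

Writing $|\xi|$ for the vector of absolute values, we also have

$$
\sum_i|f_i(\xi)|\le\phi(|\xi|)\le\max\{3\nu,5\}\|\xi\|^2\le D\|\xi\|^2. \tag{4.2}
$$

For each of the $L$ tuples $c\in\{1,\dots,\nu\}^r$, let $\mathcal V_c$ consist of the coordinates $a_j$ such that $j$ occurs in $c$, and the coordinates $b_j$ such that $j$ is adjacent to a vertex occurring in $c$. Define $\ell_c\in[0,1]^D$ by

$$
\ell_{c,o}:=\frac1{9\nu},\qquad \ell_{c,z'}:=1\quad(z\in\mathcal V_c),
$$

with all other entries zero. Then

$$
\psi_c(\xi):=\sum_i\ell_{ci}f_i(\xi)=\frac{o^2}9+\sum_{z\in\mathcal V_c}\big[(z+z')^2-z^2\big]. \tag{4.3}
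$$

Finally, for weights $u_c\ge0$ with $\sum_cu_c\le1$, put

$$
\lambda_i:=\sum_cu_c\ell_{ci},\qquad w_i:=(1+\eta\lambda_i)^{-2},\qquad \Phi_u(\xi):=\sum_iw_i\big(f_i(\xi)+\delta\xi_i^2\big).
$$

**Proposition 4.**

(a) *If $u_c\le1/(25D\iota^r)$ for all $c$, then $\Phi_u(\xi)\ge\frac\delta2\|\xi\|^2$ for all $\xi$.*

(b) *Let $J$ be a maximum independent set. If $u_c=1/(2\iota^r)$ for $c\in J^r$ and $u_c=0$ otherwise, then $\Phi_u(\xi)\le-\delta\|\xi\|^2$ for some $\xi\ne0$.*

*Proof.* Since $0\le\lambda_i\le1$, we have $|w_i-1+2\eta\lambda_i|\le3\eta^2$ and $|w_i-1|\le2\eta$. Our constants satisfy $3\eta^2D+2\eta\delta\le\delta/4$. Hence (4.2) gives

$$
\Big|\Phi_u(\xi)-\Big(\phi(\xi)-2\eta\sum_cu_c\psi_c(\xi)\Big)-\delta\|\xi\|^2\Big|\le\frac\delta4\|\xi\|^2. \tag{4.4}
$$

First we show (a). By (4.1) and (4.3), we have $\psi_c\le o^2/9+\phi-\sum_{z\in\mathcal V_c}z^2$. Since $\phi\ge0$ and $4\eta\sum_cu_c\le1$,

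$$
\phi-2\eta\sum_cu_c\psi_c\ge2\eta\sum_cu_c(2\phi-\psi_c)\ge2\eta\sum_cu_c\Big[\phi+\sum_{z\in\mathcal V_c}z^2-\frac{o^2}9\Big]. \tag{4.5}
$$

We claim that at most $\iota^r$ of the brackets are negative. Suppose that at least one is. Then $\phi<o^2/9$, so $|a_j+b_j+o|<|o|/3$ for every $j$. By the triangle inequality, no $j$ satisfies both $|a_j|<|o|/3$ and $|b_j|<|o|/3$. Therefore the set

$$
J_\xi:=\big\{j\ \big|\ |a_j|<|o|/3,\ \text{and } |b_i|<|o|/3\text{ for all neighbors } i\text{ of } j\big\}
$$

is independent. Every tuple with a negative bracket belongs to $J_\xi^r$, which proves the claim.

Each bracket is at least $-o^2/9$. Hence the right-hand side of (4.5) is at least

$$
-\frac{2\eta}{9}\cdot\frac{o^2}{25D}\ge-\frac\delta4\|\xi\|^2,
$$

and (4.4) yields (a).

Next we show (b). Put $o:=1$. Put $(a_j,b_j):=(0,-1)$ for $j\in J$ and $(a_j,b_j):=(-1,0)$ for $j\notin J$. Put $a_j':=-a_j$ and $b_j':=-b_j$. Then $\phi(\xi)=0$ and $\|\xi\|^2=2\nu+1\le D$.

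For $c\in J^r$, all coordinates in $\mathcal V_c$ vanish because $J$ is independent. Thus $\psi_c(\xi)=1/9$, and (4.4) gives

$$
\Phi_u(\xi)\le-\frac\eta9+\frac54\delta\|\xi\|^2\le\Big(-\frac{25}9+\frac54\Big)\delta\|\xi\|^2\le-\delta\|\xi\|^2.\qquad\square
$$

### 4.3 Construction of the channel

In this subsection, we realize $\Phi_u$ inside the Hessian form (2.1). Put

$$
\beta_0:=\frac{\delta}{128D^2},\qquad\tilde A:=A+\delta I.
$$

Choose a parameter $\beta\in(0,\beta_0]$, and let $h:=\beta/\sqrt L$. The channel $(G,m)$ has $K:=(D+1)L$ users of two kinds.

- For each of the $D$ indices $i$, there are $L$ *core users* of type $i$, each with mask $1/(8K^5)$. We write $i(k)$ for the type of core user $k$.
- For each tuple $c$, there is one *control user* $c$, with mask $\sqrt L$.

Control users receive no crosstalk. For distinct core users $k,l$ and a control user $c$, we set

$$
g_{kl}:=\frac{\tilde A_{i(k),i(l)}}{4D},\qquad g_{kc}:=h(1+\eta\ell_{c,i(k)}).
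$$

All entries of $G$ lie in $[0,1]$.

**Proposition 5.**

(a) *If $\beta\iota^r\le\beta_0$, then $(tG,m)$ is concave for all $t\in[0,1]$.*

(b) *If $t,s\in(0,1]$ and $ts\beta\iota^r\ge1$, then $(tG,sm)$ is not concave.*

*Proof.* Consider the matrix $tG$ with $t\in[0,1]$, and a point $p\in\Omega$ at which all core users have power zero. Put

$$
Z:=1+th\sum_cp_c,\qquad u_c:=\frac{thp_c}Z.
$$

Then $\sum_cu_c\le1$ and $u_c\le t\beta$. Let $\lambda_i$ and $w_i$ correspond to these weights. A core user $k$ of type $i$ has

$$
T_k=X_k=Z(1+\eta\lambda_i),
$$

while a control user has $X_c=1$ and $T_c=1+p_c$.

For $x\in\mathbb R^K$, let $\xi_i$ be the sum of $x_k$ over the core users of type $i$. The vector $y=tGx$ vanishes on the control users. On a core user $k$ of type $i$, it equals

$$
y_k=\frac t{4D}\big((\tilde A\xi)_i-\tilde A_{ii}x_k\big)+th\sum_c(1+\eta\ell_{ci})x_c .
$$

This user contributes $w_i(x_k^2+2x_ky_k)/Z^2$ to (2.1). Summing over all users, we obtain

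$$
\begin{aligned}
Z^2q(p;x)={}&\sum_{k\text{ core}}w_{i(k)}\Big(1-\frac{t\tilde A_{i(k),i(k)}}{2D}\Big)x_k^2+\frac t{2D}\Phi_u(\xi)\\
&+\sum_c\Big[\frac{Z^2x_c^2}{(1+p_c)^2}+2th\,x_c\zeta_c\Big],
\end{aligned} \tag{4.6}
$$

where $\zeta_c:=\sum_iw_i(1+\eta\ell_{ci})\xi_i$. The factors in parentheses in the first sum lie in $[1/2,1]$, and $\zeta_c^2\le4D\|\xi\|^2$.

First we show (a). We have $u_c\le\beta_0/\iota^r\le1/(25D\iota^r)$, so Proposition 4(a) gives

$$
\frac t{2D}\Phi_u(\xi)\ge\frac{t\delta}{4D}\|\xi\|^2. \tag{4.7}
$$

Moreover,

$$
\sum_c\frac{t^2h^2(1+p_c)^2}{Z^2}\le2t^2h^2L+2\sum_cu_c^2\le2t^2\beta^2+2t\beta\le4t\beta .
$$

Completing the square in each $x_c$, we therefore find

$$
\sum_c\Big[\frac{Z^2x_c^2}{2(1+p_c)^2}+2th\,x_c\zeta_c\Big]\ge-2\sum_c\frac{t^2h^2(1+p_c)^2}{Z^2}\zeta_c^2\ge-32Dt\beta\|\xi\|^2. \tag{4.8}
$$

Since $\beta\le\beta_0$, the right-hand sides of (4.7) and (4.8) have a nonnegative sum. The remaining terms of (4.6) give

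$$
q(p;x)\ge\frac12\sum_{k=1}^K\frac{x_k^2}{T_k^2}\ge\frac{\|x\|^2}{2K^2}, \tag{4.9}
$$

where we used $T_k\le\max\{1+\sqrt L,\ 1+2\beta L\}\le K$.

It remains to allow positive core powers. Raising them to any values within their masks increases each $X_k$ and $T_k$ by at most $1/(8K^4)$. Since $X_k,T_k\ge1$, each of $X_k^{-2}$ and $T_k^{-2}$ changes by at most $1/(4K^4)$. The entries of $tG$ and $I+tG$ lie in $[0,1]$, so both $\|y\|$ and $\|x+y\|$ are at most $K\|x\|$. Hence (2.1) changes by at most $\|x\|^2/(2K^2)$. By (4.9), it is nonnegative on all of $\Omega$.

Next we show (b). Let $J$ be a maximum independent set. Put $p_c:=1/(th\iota^r)$ for $c\in J^r$, and let all other powers be zero. The assumption gives $p_c\le s\sqrt L$, so $p$ satisfies the masks $sm$. We have $Z=2$, and $u$ is the vector in Proposition 4(b).

Take $\xi$ from that proposition. Put $x_c:=0$ for control users and $x_k:=\xi_{i(k)}/L$ for core users. Then (4.6) gives

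$$
4q(p;x)\le\Big(\frac1L-\frac{t\delta}{2D}\Big)\|\xi\|^2 .
$$

Since $\iota^r\le L$, the assumption implies $t\ge1/(\beta_0L)=128D^2/(\delta L)$. Hence $q(p;x)<0$. □

### 4.4 Polynomial-time conditions

We use the following gap theorem. It is Zuckerman's derandomization [15] of a result of Håstad [5], stated for the complement graph.

**Proposition 6** ([15]). *For every fixed $\theta\in(0,1/2)$, there is a deterministic polynomial-time reduction from SAT to graphs such that, with $\nu$ the number of vertices, satisfiable formulas give $\iota\ge\nu^{1-\theta}$ and unsatisfiable formulas give $\iota\le\nu^\theta$.*

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For single-tone channels $(G,m)$ with rational data and $1/(8K^5)\le m_k\le\sqrt K$, it is NP-hard to distinguish the following two cases.*

(i) *$(tG,m)$ is concave for every $t\in[0,1]$.*

(ii) *$(tG,sm)$ is not concave for any $t,s\in(0,1]$ with $ts\ge K^{-1+\varepsilon}$.*

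*More precisely, a deterministic polynomial-time reduction maps unsatisfiable formulas to case* (i) *and satisfiable formulas to case* (ii).

*Proof.* Fix an even integer $r\ge10/\varepsilon$, and apply Proposition 6 with $\theta:=1/r$. We may assume that $\nu$ exceeds any given constant, since a smaller graph can be solved directly and replaced by a fixed large complete or edgeless graph.

Construct the channel of Subsection 4.3 with $\beta:=\beta_0/\nu$. It has $K=(4\nu+2)\nu^r$ users. Its data are rational because $r$ is even, and they can be computed in polynomial time.

If $\iota^r\le\nu$, then $\beta\iota^r\le\beta_0$, and Proposition 5(a) gives (i).

Suppose instead that $\iota^r\ge\nu^{r-1}$. For large $\nu$, we have $\beta_0=1/(128\cdot10^4D^5)\ge\nu^{-6}$ and $K\le\nu^{r+2}$. Hence

$$
\beta\iota^r\ge\nu^{r-8}\ge\nu^{(r+2)(1-\varepsilon)}\ge K^{1-\varepsilon},
$$

and Proposition 5(b) gives (ii). □

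**Corollary 1.** *Let $\varepsilon\in(0,1/2)$. Unless* P = NP, *no polynomial-time concavity condition has any of the following properties:*

(a) *crosstalk loss $O(K^{1-\varepsilon})$;*

(b) *mask loss $O(K^{1-\varepsilon})$;*

(c) *crosstalk loss $O(K^{1/2-\varepsilon})$ on the channels with all $m_k\le1$.*

*Unless* NP = coNP, *the same holds for every concavity condition whose membership problem is in* NP.

*Proof.* We may assume that $\varepsilon$ is rational. Take a channel from Theorem 3 with parameter $\varepsilon/2$. As in its proof, we may assume that $K$ is large.

For (a) and (b), put $\tau:=\lfloor K^{1-\varepsilon/2}\rfloor$, and test the channels $(G/\tau,m)$ and $(G,m/\tau)$, respectively. For (c), put $s:=1/\lceil\sqrt K\rceil$ and $\tau:=\lfloor sK^{1-\varepsilon/2}\rfloor$, and test $(G/\tau,sm)$, whose masks are at most one.

In each case, $\tau$ exceeds the assumed loss. Hence the tested channel is accepted in case (i). In case (ii), it is not concave and is therefore rejected. Thus the condition accepts exactly when the formula is unsatisfiable, which proves both assertions. □

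**Remark 2.** The last assertion of Corollary 1 places no limit on the time spent searching for a proof of concavity. It applies, for example, to scaled diagonal dominance, semidefinite and sum-of-squares certificates, provided that they have polynomial bit length and can be verified in polynomial time.

## 5 Conclusion

We have studied how far sufficient conditions for concavity of the sum-rate function can be weakened. Condition (3.1) has crosstalk loss $O(K)$ at every SNR. This order is optimal among monotone conditions. Unless P = NP, it is also optimal up to a factor $K^\varepsilon$, for every $\varepsilon>0$, among all polynomial-time conditions. Our lower bounds concern the certification of concavity, and do not assert that the sum-rate is hard to maximize on the constructed channels.

Two questions remain. First, when all SNRs are at most one, our results only place the best exponent of the crosstalk loss between $1/2$ and $1$, assuming P ≠ NP. Second, our construction gives the users very different SNRs, and we do not know the best loss when all users have the same SNR.

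## A Proof of Proposition 2

Write $d:=d(l)$, $\gamma:=\gamma_l$ and $\mu:=\max\{g_{kl},g_{kd}\gamma\}$. We may assume $\mu>0$. Note that $\mu\le\gamma$.

By Proposition 1(a), we may keep only the users $l$, $d$ and $k$. Below, $G$, $H$ and $M$ refer to this smaller channel. Since its entries are at most $1/10$, we have

$$
\Delta:=\det(I+G)\in[0.97,\ 1.002].
$$

We consider points at which only user $l$ transmits, with power $\rho\in[0,m_l]$. At such a point,

$$
X_l=1,\qquad T_l=1+\rho,\qquad X_d=1+\gamma\rho .
$$

By Proposition 1(b), column $l$ of $M$ has norm at most one.

**Case 1: $k=l$.** Here there are two users, and $\mu=g_{ld}\gamma$. We have $\Delta=1-\mu\le1$, $H_{ll}=-\mu/\Delta$ and $H_{dl}=\gamma/\Delta$. At $\rho=m_l$, the bound on column $l$ gives

$$
(\mu m_l)^2\le1-\Big(1-\frac1{X_d}\Big)^2\le\frac2{X_d},
$$

which implies (3.5).

**Case 2: $k\ne l$ and**

$$
|g_{kl}-g_{kd}\gamma|\ge\mu/2. \tag{A.1}
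$$

Put $U:=|M_{kl}|$, $V:=|M_{ll}|$ and $W:=M_{dl}$, so that $U^2+V^2+W^2\le1$. Since $H=I-(I+G)^{-1}$, Cramer's rule gives $H_{kl}=(g_{kl}-g_{kd}\gamma)/\Delta$. We also have $X_k\le1+\mu\rho\le X_d$. Hence

$$
U\ge\frac{0.49\,\mu\rho}{1+\mu\rho}. \tag{A.2}
$$

The identity $H=G-GH$ gives $H_{dl}=\gamma-\gamma H_{ll}-g_{dk}H_{kl}$. Multiplying by $T_l$, we obtain

$$
WX_d\ge\gamma\rho-0.1V-0.1UX_k\ge X_d-1.1-0.1UX_k .
$$

Consequently,

$$
U^2\le1-W^2\le2(1-W)\le\frac{2.2+0.2UX_k}{X_d}. \tag{A.3}
$$

Suppose that $\mu m_l\ge19$, and take $\rho:=19/\mu$. Then (A.2) gives $U\ge0.46$, and hence $U(U-0.2)>0.11$. On the other hand, $X_d\ge20$ and $X_k\le X_d$, so (A.3) gives $U(U-0.2)\le0.11$. This is a contradiction.

Thus $\mu m_l<19$. Take $\rho:=m_l$, so that $X_k\le20$. Using $U\le1$ in (A.3) and combining the result with (A.2), we obtain

$$
\mu m_l\sqrt{1+\gamma m_l}\le\frac{20\sqrt{6.2}}{0.49}<102. \tag{A.4}
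$$

**Case 3: $k\ne l$ and (A.1) fails.** Then $g_{kd}\gamma<2g_{kl}$. Replacing $G$ by $G/4$ divides $g_{kl}$ by $4$ and $g_{kd}\gamma$ by $16$. Hence (A.1) holds for the concave channel $(G/4,m)$, and its value of $\mu$ is $g_{kl}/4\ge\mu/8$.

We apply (A.4) to this channel. Since $\sqrt{1+\gamma m_l/4}\ge\frac12\sqrt{1+\gamma m_l}$, it follows that

$$
\mu m_l\sqrt{1+\gamma m_l}\le16\cdot102<2000 .\qquad\square
$$
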